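\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{amsmath}

\newtheorem{theorem}{\bf Theorem}
\newtheorem{lemma}{\bf Lemma}
\newtheorem{definition}{\bf Definition}
\newtheorem{claim}{\bf Claim}

\title{\LARGE \bf The Number of Channels Needed for Equilibrium\\ in Congestion Games with Resource Reuse}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper we ask how many distinct channels a pure Nash equilibrium (NE) must occupy in a congestion game with resource reuse. There are $N$ users on an undirected interference graph, each picks one channel, and all have the same non-increasing payoff functions. Liu, Ahmad and Wu showed that two channels suffice on a chain and three on a loop. We show how far such guarantees extend. On a tree some NE uses at most $2+\log_3(N/2)$ channels, and this bound is attained whenever it is an integer. With one extra edge the requirement is still logarithmic, but with two it can be linear: there are games that have an NE and in which every NE uses more than $N/27$ channels. On bipartite graphs it can be $N-53$, so that spatial reuse all but disappears. In these two examples all but three channels are identical; if no two channels have the same interference-free payoff, the bipartite worst case is $N/2$ up to an additive constant. Affine payoff functions prevent this collapse. For them the tight bound on bipartite graphs is $\log_2(N+2)$, and the worst case on $\chi$-colorable graphs is $\Theta(\chi\log N)$ for $\chi\ge2$ and $N\ge\chi^5$.
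\end{abstract}

\section{Introduction}

In this paper we study the amount of spectrum that selfish users occupy in a {\em congestion game with resource reuse} (CG-RR), a model due to Liu, Ahmad and Wu \cite{LAW}. The users are the nodes of an interference graph. Each selects a channel, and its payoff depends on that channel and on how many of its neighbors have selected it too. Users who are not adjacent can therefore share a channel at no cost.

The purpose of reuse is to serve many users with few channels. If the graph has chromatic number $\chi$, a planner can remove all interference with $\chi$ channels, however large the network is. The equilibria constructed in \cite{LAW} are similarly economical. Whatever the payoff functions, a loop has a pure Nash equilibrium (NE) on at most three channels \cite[Theorem 5]{LAW}, and a chain has one on at most two \cite[Corollary 1]{LAW}. The equilibria given there for stars, and for trees under a condition on the payoffs, also use at most two. One might hope that whenever an NE exists, there is one whose number of channels is close to $\chi$.

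We show that this fails, and we determine by how much. Let $\kappa$ be the number of channels in the {\em most economical} NE of a game that has an NE. A lower bound on $\kappa$ applies to every protocol that ends in an NE, including one that is centrally coordinated. Our results for $N$ users are as follows.

\begin{enumerate}
\item The smallest tree on which $\kappa$ can reach $k\ge 2$ has exactly $2\cdot3^{k-2}$ nodes, and the smallest possible maximum degree of such a tree is exactly $2k-3$ (Theorem \ref{thm:tree}).

\item On a tree with one extra edge, $\kappa\le2+\log_2N$ (Theorem \ref{thm:oneloop}). With two extra edges $\kappa$ can exceed $N/27$, and on a bipartite graph it can be $N-53$. These examples contain many identical channels. When the interference-free payoffs are distinct, $\kappa$ can still be $N/2-25$ on a bipartite graph, against an upper bound of $N/2+1$ (Theorem \ref{thm:linear} and Lemma \ref{lem:general}).

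\item If the payoff functions are affine, the smallest bipartite graph on which $\kappa$ can reach $k\ge2$ has exactly $2^k-2$ nodes. On $\chi$-colorable graphs the worst case is $\Theta(\chi\log N)$, uniformly for $\chi\ge2$ and $N\ge\chi^5$ (Theorems \ref{thm:affup}--\ref{thm:random}).
\end{enumerate}

The paper proceeds as follows. Section \ref{sec-review} reviews earlier work, and Section \ref{sec-problem} defines the problem and two building blocks. Trees are treated in Section \ref{sec-tree}, the linear lower bounds in Section \ref{sec-counter}, and affine payoffs in Section \ref{sec-affine}. Section \ref{sec-conclusion} concludes.

\section{A Review of Related Results}
\label{sec-review}

In this section we recall what is known about equilibria of the CG-RR, and then the coloring problems closest to ours.

\subsection{Congestion Games on Graphs}

The CG-RR on a complete graph is a congestion game in the sense of Rosenthal \cite{Rosenthal}. On an arbitrary undirected graph it has the finite improvement property (FIP) if there are two channels or if all channels are identical \cite{LAW}. Bil\`o, Fanelli, Flammini and Moscardelli \cite{Bilo} showed that it has an exact potential when the latencies are linear. We use their potential in Section \ref{sec-affine}.

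The follow-up papers \cite{Ahmad,Tekin} prove that an NE exists on trees and loops even for user-specific payoffs, and on regular bipartite graphs for common payoffs. Tekin et al.\ \cite{Tekin} also give a game with five users, three channels and user-specific payoffs that has no NE. Weighted and directed graphs are studied in \cite{Southwell}. These results concern existence and convergence. We are not aware of earlier work that carries the channel counts of \cite{LAW} to general trees or bipartite graphs.

\subsection{Counting Colors}

It is easy to make {\em some} NE wasteful. If the channels are plentiful and strictly ranked, and any conflict makes a channel worthless, then the equilibria are the first-fit (Grundy) colorings \cite{Christen}. These can use many colors on a bipartite graph. However, one of them always uses exactly $\chi$ colors, so such examples give no lower bound on $\kappa$ beyond $\chi$. Panagopoulou and Spirakis \cite{PS} bound the number of colors at equilibrium in a different game, which rewards large conflict-free color classes. Smorodinsky and Smorodinsky \cite{SS} suggest the number of colors as a general measure of the cost of decentralization.

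The closest analogue of $\kappa$ is the {\em strength} of a graph, the least number of colors in a proper coloring of minimum sum. Kubicka and Schwenk \cite{KS} found the smallest trees of each strength, and Jiang and West \cite{JW} constructed trees of strength $k$ with the optimal maximum degree $2k-2$. Our anchor trees use the device, found in \cite{JW}, of giving a root two subtrees for each color it must avoid. The proof of Theorem \ref{thm:affup} is an exchange argument of the kind familiar from that literature. The difference is that a lower bound on strength concerns the global optima of one objective, while ours must cover every NE.

\section{Problem Formulation}
\label{sec-problem}

In this section we define the channel requirement, record two elementary bounds, and set up the tools for our examples.

A game consists of a simple undirected graph $G$ with $N$ nodes and maximum degree $\Delta$, channels $1,\dots,R$, and a non-increasing real function $g_r$ on the positive integers for each channel $r$. In a profile $\sigma$ each user $v$ is on one channel $\sigma_v$. If $d_r(v)$ neighbors of $v$ are on channel $r$, we say that $r$ {\em offers} $v$ the payoff $g_r(d_r(v)+1)$. A profile is an NE if every user is on a channel with the largest offer. The functions $g_r$ are the same for all users, and every user may choose any channel.

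We call $g_r(1)$ the {\em solo payoff} of $r$, and number the channels so that
\[
g_1(1)\ge g_2(1)\ge\dots\ge g_R(1).
\]

\begin{definition}[Channel requirement]
For a game that has an NE, $\kappa$ is the minimum, over all its NE, of the number of distinct channels in use.
\end{definition}

To {\em break ties} is to replace $g_r(m)$ by $g_r(m)-\epsilon m-\epsilon^2r$ for a small $\epsilon>0$. This makes all values with $m\le N+1$ distinct and preserves the strict inequalities among them, as well as the numbering of the channels. Every NE of the new game is therefore an NE of the old one.

\begin{lemma}\label{lem:general}
Consider a game that has an NE.

(a) We have $\kappa\le\Delta+1$.

(b) If the solo payoffs are distinct, then in every NE a user on channel $s$ has a neighbor on each channel $r<s$. If in addition $G$ is bipartite, then $\kappa\le N/2+1$.
\end{lemma}

\begin{proof}
(a) Fix an NE, let $\gamma$ be the smallest payoff of a user, and let $Q=\{r:g_r(1)>\gamma\}$. A user with payoff $\gamma$ has a neighbor on every channel of $Q$, so $|Q|\le\Delta$. Let $W$ be the set of users on channels outside $Q$. They all have payoff $\gamma$, and their channels have solo payoff $\gamma$. Hence $W$ induces a graph of maximum degree at most $\Delta-|Q|$. If $W$ occupies more than $\Delta-|Q|+1$ channels, color it properly with $\Delta-|Q|+1$ of them. This changes no payoff and no offer of a channel in $Q$, and the other channels never offer more than $\gamma$. The result is again an NE.

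(b) A user on $s$ with no neighbor on $r<s$ would gain by moving to $r$. Now let $k\ge2$ be the highest channel in use, and take a user on $k$ and a neighbor of it on $k-1$. Each has at least $k-1$ neighbors, and in a bipartite graph they have none in common. Thus $N\ge2k-2$.
\end{proof}

We call the payoffs {\em affine} if $g_r(m)=b_r-a_r(m-1)$ with $a_r\ge0$. Only the order of the payoff values matters for equilibria. Upper bounds for affine payoffs therefore also cover equal sharing of a bandwidth $B_r>0$, that is $g_r(m)=B_r/m$, which is ordered like $-m/B_r$.

\begin{definition}[Threshold payoffs]
Take $R\ge N$ channels and positive integers $t_1,\dots,t_R$, where any $t_r$ left unspecified equals $1$. Put $a_1=1$, $a_{r+1}=a_r/(2t_{r+1})$ and
\[
g_r(m)=a_r\left(t_r+\tfrac12-m\right).
\]
Channel $r$ is {\em open} to $v$ if $d_r(v)<t_r$, and {\em closed} otherwise.
\end{definition}

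These payoffs are affine. A channel makes a positive offer exactly when it is open, and $g_r(t_r)=a_r/2>g_{r+1}(1)$. Since $R\ge N$, every user has an open channel. Consequently {\em a profile is an NE if and only if every user is on its lowest open channel}. An NE exists by the potential (\ref{eq:pot}) below.

\begin{definition}[Anchors]
The rooted tree $F_1$ is a single node with label $1$. The tree $F_r$ has a root with label $r$, joined to the roots of two copies of each of $F_1,\dots,F_{r-1}$. It has $3^{r-1}$ nodes. To {\em hang} $F_r$ on a user $v$ is to add a new copy of $F_r$ whose only outside edge joins its root to $v$.
\end{definition}

\begin{lemma}\label{lem:anchor}
Let $h<R$. Suppose that for each $r\le h$ we have $g_r(2)>g_{r+1}(1)$, and $g_r(2)>g_s(3)$ for all $s<r$. If a copy of $F_r$ with $r\le h$ hangs on $v$, then in every NE each node of the copy is on its label. Conversely, if they are all on their labels, then each is playing a best response, whatever $v$ does.
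\end{lemma}

\begin{proof}
Consider a node with label $i$ whose children are on their labels. Its only other neighbor is its parent. Channel $i$ offers it at least $g_i(2)$, a channel $s<i$ at most $g_s(3)$, and a channel $s>i$ at most $g_{i+1}(1)$. So $i$ is its unique best response. Both assertions follow, the first by induction from the leaves.
\end{proof}

\section{The Channel Requirement of Trees}
\label{sec-tree}

In this section we find the exact worst case on trees, and then show that a single loop does not change its order of growth.

\subsection{Exact Bounds for Trees}

\begin{theorem}\label{thm:tree}
(a) Every game on a tree with $N\ge2$ nodes has an NE, and
\[
\kappa\le\min\left\{2+\log_3\frac N2,\ \frac{\Delta+3}{2}\right\}.
\]
Moreover, if $g_{i+1}(1)\ge g_i(2)$ for some $i<R$, then $\kappa\le i+1$.

(b) For every $k\ge2$ there is a game with affine payoffs on a tree with $N=2\cdot3^{k-2}$ and $\Delta=2k-3$ for which $\kappa=k$.
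\end{theorem}

The case $\Delta=2$ is the result of \cite{LAW} for chains, and the case $i=1$ is its result for trees.

\begin{proof}
(a) Break ties. Root the tree at a centroid, so that the subtree $T_v$ of any node $v$ other than the root has at most $N/2$ nodes.

Working up from the leaves, we give each node $v$ a label $\ell(v)$ and decide whether it is {\em firm}. Let $f_r(v)$ be the number of firm children of $v$ with label $r$. The label $\ell=\ell(v)$ is the channel $r$ that maximizes $g_r(f_r(v)+1)$, and $v$ is firm if
\[
g_\ell(f_\ell(v)+2)>g_r(f_r(v)+1)\quad\text{for all }r\ne\ell .
\]
The {\em counted} neighbors of $v$ are its firm children and its parent, if it has one. Working down from the root, we give each node its best response to its counted neighbors alone, taking firm children to be on their labels.

A node whose parent is not on the node's label takes that label. If the parent is on that label, the node takes it exactly when it is firm. So firm children are indeed on their labels, and other children never share their parent's channel. The uncounted neighbors of $v$ thus leave its payoff unchanged and can only lower the other offers. The profile is an NE.

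Let $j<R$ be the least index with $g_j(2)<g_{j+1}(1)$, and put $j=R$ if there is none. Then
\begin{equation}\label{eq:j}
g_s(2)>g_{s+1}(1)\quad\text{for all }s<j.
\end{equation}
We claim that all labels are at most $j$ and all channels in use are at most $j+1$. This is trivial if $j=R$. Otherwise assume inductively that the firm children of $v$ have labels below $j$. Then $f_j(v)=f_{j+1}(v)=0$, so $\ell(v)\le j$, and $v$ is not firm if $\ell(v)=j$. This completes the induction. Since the parent of $v$ occupies at most one of $j$ and $j+1$, we also get $\sigma_v\le j+1$. If $g_{i+1}(1)\ge g_i(2)$ held originally, it holds strictly after breaking ties. Then $j\le i$, which proves the last assertion of (a).

By (\ref{eq:j}), a node with label $r$ has at least two firm children with label $s$ for each $s<r$. By induction its subtree has at least $1+2\sum_{s<r}3^{s-1}=3^{r-1}$ nodes.

Let $k$ be the highest channel in use, and let $v$ be on it. We may assume $k\ge2$. Then $v$ has a counted neighbor $w$ on $k-1$. As $k-2<j$, (\ref{eq:j}) shows that it also has two counted neighbors on each $s\le k-2$. Hence $\Delta\ge2k-3$. If $w$ is a child, then $|T_w|\ge3^{k-2}$. If $w$ is the parent, then the other counted neighbors are firm children, and $|T_v|\ge3^{k-2}$. In both cases the subtree belongs to a node other than the root, so $N\ge2\cdot3^{k-2}$.

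(b) Join the roots of two copies of $F_{k-1}$. This tree has the stated size and degree. Use threshold payoffs with $t_1=\dots=t_{k-2}=2$. By Lemma \ref{lem:anchor}, in every NE all nodes but the two roots are on their labels. Channels $1,\dots,k-2$ are then in use and closed to both roots. Since $t_{k-1}=1$, one root is on $k-1$ and the other on $k$.
\end{proof}

\subsection{Trees with One Extra Edge}

Here we use two results from \cite[Theorem 5, Lemma 3 and Remark 1]{Ahmad}. On a loop, every game with user-specific non-increasing payoffs has an NE. Moreover, this property of a graph is preserved when a leaf is attached to it.

\begin{theorem}\label{thm:oneloop}
Every game on a tree with one extra edge has an NE, and $\kappa\le2+\log_2N$.
\end{theorem}

\begin{proof}
Break ties. The graph arises from a loop by repeatedly attaching leaves, so the new game has an NE. Let $k$ be its highest channel, and let $n_r$ be the number of users on channels $r$ or higher. These users span at most $n_r$ edges, because the graph has only one cycle. By Lemma \ref{lem:general}(b), a user on $s>r$ has a neighbor on each of $r,\dots,s-1$, so they span at least $\sum_{s>r}n_s$ edges. Thus $n_r\ge\sum_{s>r}n_s$ for all $r$. Together with $n_k\ge1$ this gives $N=n_1\ge2^{k-2}$.
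\end{proof}

\section{Counter-Examples on Bipartite Graphs}
\label{sec-counter}

In this section we show that a second extra edge can raise the requirement from logarithmic to linear. We build a fixed network that can be stable only if one user $z$ accepts a very poor payoff. This user accepts it only when every channel is occupied around it.

Fix $k\ge4$ and numbers $3>\beta_4\ge\dots\ge\beta_k>1$. There are $R=k$ channels, with the following payoffs.

\medskip
\begin{center}
\begin{tabular}{|l|c|c|c|c|c|c|}
\hline
$m$ & 1 & 2 & 3 & 4 & 5 & $\ge6$\\ \hline
$g_1(m)$ & 6 & 6 & 3 & 3 & 3 & 0\\ \hline
$g_2(m)$ & 5 & 5 & 1 & 0 & 0 & 0\\ \hline
$g_3(m)$ & 4 & 4 & 0 & 0 & 0 & 0\\ \hline
$g_j(m)$, $j\ge4$ & $\beta_j$ & 0 & 0 & 0 & 0 & 0\\ \hline
\end{tabular}
\end{center}
\medskip

\noindent Lemma \ref{lem:anchor} applies to them with $h=3$.

\subsection{A Network That Forces Every Channel into Use}

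Take users $x,y,p,p',q,z$. Join each of $x,y$ to each of $p,p',q$, and join $z$ to $y$. Then hang the following numbers of anchors on these users.

\medskip
\begin{center}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
 & $x$ & $y$ & $p$ & $p'$ & $q$ & $z$\\ \hline
$F_1$ & 2 & 2 & 1 & 1 & 2 & 0\\ \hline
$F_2$ & 2 & 0 & 0 & 0 & 1 & 2\\ \hline
$F_3$ & 1 & 0 & 0 & 0 & 0 & 0\\ \hline
\end{tabular}
\end{center}
\medskip

Call the resulting graph $J$. It has $6+8\cdot1+5\cdot3+9=38$ nodes, it is bipartite, and deleting the edges $xp'$ and $xq$ leaves a tree. The anchors make $x,y,p,p',q$ behave as if their payoffs were user-specific. These five play a role like that of the five users without an NE in \cite{Tekin}, except that here an outside user can stabilize them.

\begin{lemma}\label{lem:force} {\bf (Forcing lemma)}
Let $G$ be obtained from $J$ by adding new nodes, which may be joined to each other and to $z$.

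(a) Every NE uses all $k$ channels.

(b) Suppose that the anchors of $J$ are on their labels and
\begin{equation}\label{eq:core}
\sigma_p=\sigma_{p'}=1,\quad\sigma_q=\sigma_z=2,\quad\sigma_x=\sigma_y=3.
\end{equation}
Suppose also that the new neighbors of $z$ include five on channel $1$, none on channel $2$, and one on each of $3,\dots,k$. Then every user of $J$ is playing a best response.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:anchor} the anchors are on their labels in every NE, and are playing best responses in (b). With the anchors on their labels, the following rules give unique best responses.

{\em Users $p$ and $p'$ choose $1$ if neither $x$ nor $y$ is on $1$, and $2$ otherwise.} In the first case channel $1$ offers $6$. In the second it offers $3$, while at most one neighbor is on channel $2$, which therefore offers $5$.

{\em User $q$ chooses $2$ if neither $x$ nor $y$ is on $2$, and $3$ otherwise.} Channel $1$ offers at most $3$. In the first case channel $2$ offers $5$. In the second it offers at most $1$, while at most one neighbor is on channel $3$, which therefore offers $4$.

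{\em If $p$ and $p'$ are on channels in $\{1,2\}$, then $x$ chooses $3$ when $q$ is on $2$, and $1$ when $q$ is on $3$.} In both cases $x$ has between two and four neighbors on channel $1$, which offers $3$. Channel $2$ and the channels $j\ge4$ offer less. Channel $3$ offers $4$ in the first case and $0$ in the second.

(a) In an NE the three rules apply, and in particular $x$ is not on $2$. Suppose that $y$ is on $2$. Then $q$ is on $3$, so $x$ is on $1$, so $p$ and $p'$ are on $2$. Now $y$ receives at most $1$, while channel $1$ offers it $3$. This is a contradiction.

So $y$ is not on $2$, and hence $q$ is on $2$ and $x$ is on $3$. Among the neighbors of $y$, only $z$ can be on channel $3$, so this channel offers $y$ the payoff $4$. Channel $1$ and the channels $j\ge4$ offer less. Therefore $y$ is on $3$, and $p,p'$ are on $1$. If $z$ were not on $2$, then $q$ would be the only neighbor of $y$ there, and $y$ could obtain $5$. Thus $z$ is on $2$.

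Because of its two anchors, $z$ receives at most $g_2(3)=1<\beta_j$. It must therefore have a neighbor on every channel $j\ge4$. Channels $1,2,3$ are in use as well.

(b) The three rules cover $p,p',q$ and $x$. Channels $1,2,3$ offer $y$ the payoffs $3,1,4$, and the others offer less than $3$. Finally, $z$ receives $1$, and every other channel offers it $0$. For channel $3$ this uses both $y$ and a new neighbor.
\end{proof}

\subsection{Linear Lower Bounds}

It remains to complete $J$ to a network that has an NE.

\begin{theorem}\label{thm:linear}
For every $k\ge4$, each of the following classes contains a game that has an NE and has $\kappa=k$.

(a) The graph is bipartite and is a tree with two extra edges, with $N=27k-29$ and $\Delta=k+6$.

(b) The graph is bipartite, with $N=k+53$.

(c) The graph is bipartite, with $N=2k+50$, and the solo payoffs are distinct.

\noindent In the games for (a) and (b), channels $4,\dots,k$ are identical.
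\end{theorem}

\begin{proof}
In each case we add nodes to $J$ as in Lemma \ref{lem:force} and give a profile that meets the conditions of its part (b). It then suffices to check the new nodes.

(a) Put $\beta_j=2$ for all $j$. Hang five copies of $F_1$ and one of $F_3$ on $z$. For each $j=4,\dots,k$, join a new user $u_j$ to $z$, and hang on $u_j$ five copies of $F_1$, one of $F_2$ and two of $F_3$. This creates no cycle, and
\[
N=38+14+27(k-3)=27k-29.
\]
User $z$ has degree $k+6$, and all other degrees are at most $9$. Put the anchors on their labels and $u_j$ on $j$. The anchors are playing best responses by Lemma \ref{lem:anchor}. User $u_j$ receives $2$, channels $1,2,3$ offer it $0,1,0$, and the remaining channels offer it $2$.

(b) Again put $\beta_j=2$. Take two sets $H$ and $H'$ of new users. Each contains five users on channel $1$, two on channel $2$ and two on channel $3$. In addition, $H$ contains one user on each of $4,\dots,k$. Join a user of $H$ to a user of $H'$ whenever their channels differ, and join $z$ to all users of $H$ who are not on $2$. The graph is bipartite, and $N=38+18+(k-3)=k+53$.

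No new user shares its channel with a neighbor, so each receives its solo payoff and cannot gain on a higher-numbered channel. For a new user on $s$, every channel $r<s$ with $r\le3$ offers at most $1$, because of the users on $r$ in the opposite set. A channel $r$ with $4\le r<s$ offers at most $2=\beta_s$. So the profile is an NE.

(c) Choose the $\beta_j$ distinct. Use the construction of (b), but let $H'$ also contain one user on each of $4,\dots,k$. Then $N=2k+50$. The verification is the same, except that a channel $r$ with $4\le r<s$ now offers $0$.
\end{proof}

The trivial bound $\kappa\le N$ and Lemma \ref{lem:general} show that (b), (c) and the degree in (a) are optimal up to additive constants. Theorem \ref{thm:oneloop} shows that the number of extra edges in (a) cannot be reduced.

The flat parts of the payoff functions are inessential. Subtracting $\epsilon m$ from every $g_r(m)$, for small $\epsilon>0$, makes them strictly decreasing and creates no new NE. The profiles above remain equilibria, since the only tied best responses are channels $j\ge4$ with no neighbor on them, and these stay tied.

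\section{The Channel Requirement under Affine Payoff Functions}
\label{sec-affine}

In this section we restrict the payoff functions and show that the requirement becomes logarithmic on every graph of bounded chromatic number. We then give matching examples.

\subsection{Upper Bounds}

Let $g_r(m)=b_r-a_r(m-1)$, and let $e_r(\sigma)$ be the number of edges with both ends on channel $r$. A move by one user changes
\begin{equation}\label{eq:pot}
\phi(\sigma)=\sum_v b_{\sigma_v}-\sum_r a_re_r(\sigma)
\end{equation}
by exactly the change in that user's payoff \cite{Bilo}. Hence every maximizer of $\phi$ is an NE.

\begin{theorem}\label{thm:affup}
Suppose that the payoffs are affine. If $G$ is $\chi$-colorable with $\chi\ge2$, then $\kappa\le\chi(1+\ln N)$. If $G$ is bipartite, then $\kappa\le\log_2(N+2)$.
\end{theorem}

\begin{proof}
Among the maximizers of $\phi$, choose one whose highest channel $k$ is as small as possible. Let $U_r$ be the set of users on channels $r$ or higher, and $n_r=|U_r|$.

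Fix $r\le k-\chi$, and write $\delta_i=b_{r+i-1}-b_{r+i}\ge0$. The channels $r$ and higher contribute to $\phi$ at most
\[
n_rb_r-\sum_{i=1}^{\chi-1}\delta_in_{r+i}.
\]
Recolor $U_r$ properly with channels $r,\dots,r+\chi-1$, giving larger classes lower channels. The number $n'_{r+i}$ of users now on channels $r+i$ or higher is at most $(1-i/\chi)n_r$. The contribution becomes exactly $n_rb_r-\sum_{i=1}^{\chi-1}\delta_in'_{r+i}$, and that of the lower channels is unchanged. The new profile has highest channel below $k$, so it is not a maximizer. It follows that for some $i$ with $1\le i\le\chi-1$,
\begin{equation}\label{eq:decay}
n_{r+i}<n'_{r+i}\le(1-i/\chi)n_r\le e^{-i/\chi}n_r.
\end{equation}
Start at $r=1$ and pass from $r$ to $r+i$ as long as $r\le k-\chi$. We stop at an index with $k-\chi<r\le k$ and $1\le n_r\le Ne^{-(r-1)/\chi}$. Therefore $k-\chi\le r-1\le\chi\ln N$.

Now let $\chi=2$ and $k\ge2$. Since $n_{r+1}$ and $n'_{r+1}$ are integers, (\ref{eq:decay}) gives $n_r+2\ge2(n_{r+1}+2)$ for $r\le k-2$. Also $n_{k-1}\ge2$, as otherwise the only user of $U_{k-1}$ could move from $k$ to $k-1$ without lowering $\phi$. Hence $N+2\ge2^{k-2}\cdot4=2^k$.
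\end{proof}

\subsection{A Matching Example for Bipartite Graphs}

\begin{theorem}\label{thm:affbip}
For every $k\ge2$ there is a game with affine payoffs on a bipartite graph with $N=2^k-2$ nodes for which $\kappa=k$.
\end{theorem}

\begin{proof}
For $r=1,\dots,k-1$, let layer $L_r$ have $t_r=2^{k-1-r}$ nodes on each side of the bipartition. Join nodes on opposite sides whenever their layers differ, and also join the two nodes of $L_{k-1}$. Use threshold payoffs with these $t_r$.

In any NE, we show by induction that the users of channel $r\le k-2$ are exactly $L_r$. Given this for the lower channels, they are all closed to every node in layers $r$ and higher. A node of $L_r$ has only $\sum_{s=r+1}^{k-1}t_s=t_r-1$ neighbors in these layers. So channel $r$ is open to it, and it takes $r$. This closes $r$ to all higher layers, completing the induction. The two nodes of $L_{k-1}$ are then on $k-1$ and $k$.
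\end{proof}

\subsection{A Matching Example for $\chi$-Colorable Graphs}

In the last example each additional channel doubles the network. To match Theorem \ref{thm:affup} for large $\chi$, we can afford a factor of only $1+O(1/\chi)$ per channel. We use a random layered graph in which higher layers are slightly smaller and slightly denser, and we force a whole layer at once through a quadratic inequality.

\begin{theorem}\label{thm:random}
There is an absolute constant $c>0$ such that, for all integers $\chi\ge2$ and $N\ge\chi^5$, some game with affine payoffs on a $\chi$-colorable graph with at most $N$ nodes has $\kappa\ge c\chi\ln N$.
\end{theorem}

\begin{proof}
For $\chi$ below any fixed constant, Theorem \ref{thm:affbip} suffices. We may therefore assume that $\chi$, and with it $N$, is sufficiently large. Put
\begin{gather*}
\epsilon=\frac{32}{\chi-1},\qquad\lambda=1-\epsilon,\qquad M=\frac N{\chi^2},\\
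k=\left\lfloor\frac{(\chi-1)\ln N}{2560}\right\rfloor,\qquad\eta=\sqrt{2N\ln N}.
\end{gather*}
Since $\epsilon\le1/2$, we have $\lambda^{2k}\ge e^{-4\epsilon k}\ge N^{-1/20}$. As $M\ge N^{3/5}$, this gives
\begin{equation}\label{eq:param}
M\lambda^{2k}\ge N^{11/20}>2\eta .
\end{equation}

The nodes are arranged in $\chi$ parts and $k$ layers $L_1,\dots,L_k$. Each part has $c_r=\lceil M\lambda^{2r}\rceil\le2M\lambda^{2r}$ nodes in layer $r$. The total is at most $2\chi M/\epsilon\le N$. A node $v\in L_r$ has weight $\rho_v=\lambda^{k-r}\le1$. The weight of one part within layer $r$ is $w_r=c_r\lambda^{k-r}$, and
\begin{equation}\label{eq:w}
w_{r+d}\le2\lambda^dw_r\qquad(0\le d\le k-r).
\end{equation}
Let $P_{uv}=\rho_u\rho_v$ if $u$ and $v$ lie in different parts, and $P_{uv}=0$ otherwise. Write $\mathbf 1_S$ for the indicator vector of a set $S$. By Claim \ref{claim} below there is a graph, with no edge inside a part, whose adjacency matrix $A$ satisfies
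\begin{align}
|((A-P)\mathbf 1_{L_r})_v|&\le\eta,\label{eq:e1}\\
|\xi^{T}(A-P)\xi|&\le2\eta\|\xi\|_1\label{eq:e2}
\end{align}
for all $v$, all $r$, and all vectors $\xi$ with entries in $\{-1,0,1\}$. On this graph use threshold payoffs with $t_r=\lceil\theta_r\rceil$ for $r\le k$, where
\[
\theta_r=(\chi-1)w_r\lambda^{k-r}(1+\epsilon/2).
\]

We show by induction that in every NE the set $D$ of users on channel $r\le k$ equals $L_r$. This gives $\kappa\ge k$ and proves the theorem. Assume the statement for all lower channels, and put $\xi=\mathbf 1_D-\mathbf 1_{L_r}$. This vector vanishes on the lower layers, is non-positive on $L_r$, and is non-negative on the higher layers. A node $v$ in layer $r$ or higher is on a channel $r$ or higher. It therefore belongs to $D$ exactly when $r$ is open to it, that is, when $(A\mathbf 1_D)_v<\theta_r$. Hence
\[
\sum_v\xi_v\big((A\mathbf 1_D)_v-\theta_r\big)\le0 .
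\]
Substituting $\mathbf 1_D=\mathbf 1_{L_r}+\xi$ and using (\ref{eq:e1}) and (\ref{eq:e2}), we obtain
\begin{equation}\label{eq:main}
\sum_v\xi_v\big((P\mathbf 1_{L_r})_v-\theta_r\big)+\xi^TP\xi\le3\eta\|\xi\|_1.
\end{equation}
We bound the two terms on the left from below. For $v\in L_{r+d}$ with $d\ge0$, let $W_v=w_r+\dots+w_{r+d}$, and let $\Lambda=\sum_v|\xi_v|\rho_vW_v$, the sum being over these nodes.

For the first term, such a node $v$ has
\[
(P\mathbf 1_{L_r})_v-\theta_r=(\chi-1)w_r\rho_v\big[1-\lambda^d(1+\epsilon/2)\big].
\]
If $d=0$ the bracket equals $-\epsilon/2$. If $d\ge1$, then $1-\lambda^d\ge\epsilon\lambda^d$, so the bracket is at least
\[
\tfrac14\big(1-\lambda^d+\epsilon\lambda^d\big)=\tfrac14\big(1-\lambda^{d+1}\big).
\]
In both cases its absolute value is at least $(1-\lambda^{d+1})/4$, and it has the sign of $\xi_v$ whenever $\xi_v\ne0$. By (\ref{eq:w}), $w_r(1-\lambda^{d+1})\ge\epsilon W_v/2$. The first term is therefore at least $(\chi-1)\epsilon\Lambda/8=4\Lambda$.

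For the second term, let $Z_i$ be the sum of $\rho_v\xi_v$ over part $i$. Then
\[
\xi^TP\xi=\Big(\sum_iZ_i\Big)^2-\sum_iZ_i^2\ge-\sum_iZ_i^2 .
\]
Expand $Z_i^2$ and charge each ordered pair of nodes to a member $v$ whose layer is at least that of the other. The possible partners of $v$ have total weight at most $W_v$, so $v$ is charged at most $2|\xi_v|\rho_vW_v$. Thus $\sum_iZ_i^2\le2\Lambda$.

It follows from (\ref{eq:main}) that $2\Lambda\le3\eta\|\xi\|_1$. On the other hand,
\[
\rho_vW_v\ge\lambda^{k-r}w_r\ge M\lambda^{2k}>2\eta
\]
by (\ref{eq:param}), so $2\Lambda\ge4\eta\|\xi\|_1$. Hence $\xi=0$, that is, $D=L_r$.
\end{proof}

\begin{claim}\label{claim}
There is a graph with no edge inside a part that satisfies (\ref{eq:e1}) and (\ref{eq:e2}).
\end{claim}

\begin{proof}
Include each edge $uv$ independently with probability $P_{uv}$. Hoeffding's inequality \cite{Hoeffding} states that a sum of at most $m$ independent variables, each confined to an interval of length $1$, differs from its mean by more than $\tau$ with probability at most $2e^{-2\tau^2/m}$.

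For given $v$ and $r$, (\ref{eq:e1}) thus fails with probability at most $2e^{-2\eta^2/N}=2N^{-4}$, and there are at most $N^2$ such pairs. If $\xi$ has $s\ge1$ nonzero entries, then $\frac12\xi^TA\xi$ is a sum of at most $s^2/2$ such variables. So (\ref{eq:e2}) fails with probability at most $2e^{-4\eta^2}\le2e^{-4N}$, and there are at most $3^N$ vectors. The total failure probability is at most $2N^{-2}+2\cdot3^Ne^{-4N}<1$.
\end{proof}

\section{Conclusion}
\label{sec-conclusion}

In this paper we have measured how many channels the most economical equilibrium of a CG-RR occupies. The constant bounds of \cite{LAW} for chains and loops become logarithmic on trees, and stay logarithmic with one extra edge. With two extra edges the requirement can be linear, and on a bipartite graph it can come within a constant of the number of users. The existence of an NE therefore does not by itself ensure that spectrum is reused. Affine payoffs do ensure it, with a loss of order $\log N$ relative to the chromatic number.

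Several questions remain. We have not optimized the constants in Theorems \ref{thm:linear} and \ref{thm:random}, and the latter leaves open the range $N<\chi^5$. We also do not know whether the FIP alone implies a logarithmic bound on bipartite graphs.

\end{document}
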